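# A SHORT PROOF OF BELIEF COLLAPSE OVER WEAKLY-CONNECTED HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that choose among finitely many hypotheses by alternating a Bayesian update with an averaging of log-beliefs. Suppose that each agent has positive initial beliefs and data that are i.i.d. over time with integrable log-likelihood ratios, and that the powers of the combination matrix converge. Matta, Santos, and Sayed showed that each belief then collapses, almost surely, onto the minimizer of a weighted Kullback-Leibler divergence, provided that this minimizer is unique. We give a short proof of their theorem, with the exact exponential rates and under the same assumptions. The strong law of large numbers is the only external result used. The rest is one deterministic observation: a fixed number of iterations halves the deviation of the log-belief ratios from their predicted linear growth, up to a sublinear term.

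***Index Terms*—** Social learning, weakly-connected networks, log-belief combination, strong law of large numbers.

## 1. INTRODUCTION

In non-Bayesian social learning, agents form opinions by mixing private evidence with the opinions of their neighbors. The mixing can act on the beliefs [1, 2] or on their logarithms [3, 4]. Over a *weakly-connected* graph, some sub-networks send information without receiving any, and they end up dictating the opinions of the others [5, 6].

For the log-belief rule with heterogeneous data, the outcome is described by the belief-collapse theorem of Matta, Santos, and Sayed [7, Thm. 1]. That theorem rests on a lemma about the growth of log-belief ratios, which is stated in [7] without proof. A proof for weak graphs is given in the journal version [8, App. A], building on [3, 4]. For a textbook treatment of the subject, see [9, Ch. 5].

The log-belief ratios obey a recursion $x_i=B(x_{i-1}+z_i)$, where $z_i$ collects log-likelihood ratios and $B^n\to P$. The usual argument solves this recursion back to time zero, replaces each matrix power by $P$, and must then show that the remainder

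$$\frac1i\sum_{j=1}^{i}\big(B^{\,i-j+1}-P\big)z_j \tag{1}$$

vanishes. The weights in (1) change with $i$, so the strong law does not apply directly. Under a first-moment assumption, one cuts the sum at a lag that depends on a tolerance, controls the old terms by a second strong law for their absolute values, and treats the recent terms separately (see [4, 8]). Another route first establishes geometric decay of $B^n-P$ and then estimates the convolution. Geometric mixing bounds are used, for example, in [3] and recently in [10].

The contribution of this work is a proof in which (1) never arises. It needs no solution formula, no splitting of a sum, no strong law for absolute values, and no mixing rate or spectral theory. It uses a single power $B^r$ that lies within distance $1/2$ of $P$.

The ingredients have precedents. The passage to log-ratios is standard [3, 4]. Tracking a conserved average separately from the disagreement is customary for perturbed consensus, as in [11, Lemma 1], where the disagreement is bounded by a geometric convolution. Contraction over a fixed block of steps is the classical way to prove that Markov chains mix [12], and a contraction estimate for log-belief disagreement appears, for different dynamics, in [13, Thm. 5.3]. Lemma 1 below is a relative of the strong laws for linear processes in [14], and we do not claim it as a new fact. The simplification comes from applying the block contraction directly to the error of the log-belief ratios, rather than using it to bound matrix powers that must then be summed against the data.

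## 2. MAIN RESULT

We adopt the model of [7], with boldface denoting random quantities. There are $N$ agents and a finite set $\Theta$ of hypotheses. Agent $k$ observes $\boldsymbol\xi_{k,1},\boldsymbol\xi_{k,2},\ldots$, which are i.i.d. with density or mass function $f_k$. Dependence across agents is allowed. The agent uses likelihoods $L_k(\cdot|\theta)$, $\theta\in\Theta$, which have the same support as $f_k$, although none of them need equal $f_k$.

Starting from beliefs $\mu_{k,0}$, the agents run

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)\,L_k(\boldsymbol\xi_{k,i}|\theta), \tag{2}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\exp\Big\{\sum_{\ell=1}^N a_{\ell k}\ln\boldsymbol\psi_{\ell,i}(\theta)\Big\}, \tag{3}$$

where both functions are normalized to sum to one over $\Theta$. The combination matrix $A=[a_{\ell k}]$ is nonnegative, its columns sum to one, and $a_{\ell k}=0$ unless $\ell$ is a neighbor of $k$. As in [7], we assume that:

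- **(A1)** $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.
- **(A2)** The limit $A^\bullet=[a^\bullet_{\ell k}]\triangleq\lim_{n\to\infty}A^n$ exists.
- **(A3)** $\ln\big[f_k(\boldsymbol\xi_{k,1})/L_k(\boldsymbol\xi_{k,1}|\theta)\big]$ is integrable for all $k$ and $\theta$.

The mean of the variable in (A3) is the Kullback-Leibler divergence $D_k(\theta)$. The weighted divergence seen by agent $k$ is

$$\boxed{\mathscr D_k(\theta)\triangleq\sum_{\ell=1}^N a^\bullet_{\ell k}D_\ell(\theta)} \tag{4}$$

We begin with a deterministic lemma. The symbol $\|\cdot\|$ denotes any fixed vector norm and its induced matrix norm, and $o(i)$ denotes a sequence that tends to zero after division by $i$.

**Lemma 1** *Let $B$ be a real square matrix with $B^n\to P$, and let $x_i=B(x_{i-1}+z_i)$ for $i\ge1$. If $(z_1+\cdots+z_i)/i\to d$, then*

$$\boxed{\lim_{i\to\infty}\frac{x_i}{i}=Pd} \tag{5}$$

*Proof.* Taking limits in $B^nB=BB^n=B^{n+1}$ and $B^nB^n=B^{2n}$ gives $PB=BP=P^2=P$. Let $e_i\triangleq x_i-iPd$. Since $Px_i=Px_{i-1}+Pz_i$, we have

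$$Pe_i=P(x_0+z_1+\cdots+z_i-id)=o(i). \tag{6}$$

Also $z_i=o(i)$, because $z_i$ is the difference of two consecutive partial sums, each equal to $id+o(i)$. Therefore

$$e_i-Be_{i-1}=Bz_i-Pd=o(i). \tag{7}$$

Fix $r\ge1$ with $\|B^r-P\|\le1/2$. Using (7) $r$ times, and then (6), we get

$$e_{i+r}=B^re_i+o(i)=(B^r-P)e_i+o(i),$$

and hence

$$\|e_{i+r}\|\le\tfrac12\|e_i\|+o(i). \tag{8}$$

Given $\varepsilon>0$, choose $c$ so large that $\|e_i\|\le c$ for $0\le i<r$ and the last term of (8) is at most $(\varepsilon i+c)/2$ for every $i\ge0$. By induction, (8) gives $\|e_i\|\le\varepsilon i+c$ for all $i$. Since $\varepsilon$ is arbitrary, $e_i=o(i)$. $\square$

The following statement contains both Lemma 1 and Theorem 1 of [7].

**Theorem 1 (Belief collapse)** *Under (A1)–(A3), for every agent $k$ and all $\theta,\theta'\in\Theta$,*

$$\boxed{\lim_{i\to\infty}\frac1i\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}\overset{\text{a.s.}}{=}\mathscr D_k(\theta')-\mathscr D_k(\theta)} \tag{9}$$

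*If, in addition, $\mathscr D_k$ has a unique minimizer $\vartheta_k^\bullet$, then*

$$\boxed{\lim_{i\to\infty}\boldsymbol\mu_{k,i}(\vartheta_k^\bullet)\overset{\text{a.s.}}{=}1} \tag{10}$$

*Proof.* Almost surely, all observed likelihoods are positive and finite, so by (A1) all beliefs are positive. Fix $\theta,\theta'$, and let $\boldsymbol x_i,\boldsymbol z_i\in\mathbb R^N$ have entries

$$\boldsymbol x_{\ell,i}=\ln\frac{\boldsymbol\mu_{\ell,i}(\theta)}{\boldsymbol\mu_{\ell,i}(\theta')},\qquad \boldsymbol z_{\ell,i}=\ln\frac{L_\ell(\boldsymbol\xi_{\ell,i}|\theta)}{L_\ell(\boldsymbol\xi_{\ell,i}|\theta')}. \tag{11}$$

The normalizing constants in (2) and (3) cancel in these ratios, leaving $\boldsymbol x_i=A^\top(\boldsymbol x_{i-1}+\boldsymbol z_i)$.

For each $\ell$, the variables $\boldsymbol z_{\ell,i}$ are i.i.d. and, by (A3), integrable with mean $d_\ell=D_\ell(\theta')-D_\ell(\theta)$. The strong law of large numbers, applied entrywise, gives $(\boldsymbol z_1+\cdots+\boldsymbol z_i)/i\to d$ almost surely. On this event, Lemma 1 with $B=A^\top$ gives $\boldsymbol x_{k,i}/i\to\sum_\ell a^\bullet_{\ell k}d_\ell$, which is (9).

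For $\theta'=\vartheta_k^\bullet$ and $\theta\ne\vartheta_k^\bullet$ this limit is negative, so $\boldsymbol\mu_{k,i}(\theta)\le\exp(\boldsymbol x_{k,i})\to0$ almost surely. The beliefs sum to one over the finite set $\Theta$, and (10) follows. $\square$

When the minimizer is unique, (9) and (10) also give the exact rate of collapse: $\frac1i\ln\boldsymbol\mu_{k,i}(\theta)\to\mathscr D_k(\vartheta_k^\bullet)-\mathscr D_k(\theta)$ almost surely. The proof of the theorem is now complete, and the remaining sections concern its consequences.

## 3. WEAKLY CONNECTED NETWORKS

Partition the agents into a sending set $\mathcal S$ and a receiving set $\mathcal R$, so that

$$A=\left[\begin{array}{c|c}\mathsf{blockdiag}\{A_1,\ldots,A_S\}&T_{SR}\\\hline0&T_{RR}\end{array}\right]. \tag{12}$$

Each sending block $A_s$ is assumed primitive, with Perron vector $p^{(s)}$ normalized to sum to one. Each receiving agent is assumed reachable from some sending agent. For such networks, (A2) is known to hold [5], with

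$$A^\bullet=\left[\begin{array}{c|c}E&EW\\\hline0&0\end{array}\right], \tag{13}$$

where $E=\mathsf{blockdiag}\{p^{(1)}\mathbb 1^\top,\ldots,p^{(S)}\mathbb 1^\top\}$ and $W=T_{SR}(I-T_{RR})^{-1}$. The rows of $A^\bullet$ indexed by $\mathcal R$ vanish, so (4) becomes

$$\mathscr D_k(\theta)=\sum_{\ell\in\mathcal S}a^\bullet_{\ell k}D_\ell(\theta). \tag{14}$$

Only sending agents appear in (14). This is the *mind-control* effect of [6, 7]. The weights depend on $k$, which allows for *discord* among the receiving agents.

Our proof also shows that mind control requires no statistical model for the receiving agents.

**Corollary 1** *Consider the network (12) under (A1), with the sending agents obeying the data model of Sec. 2 and (A3). Let the receiving agents observe arbitrary sequences for which, almost surely, all likelihoods are positive and finite and all log-likelihood ratios in (11) are $o(i)$. Then (9) holds with $\mathscr D_k$ given by (14), and (10) holds whenever this function has a unique minimizer.*

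*Proof.* The proof of Lemma 1 uses the hypothesis on $z_i$ only through the relations

$$z_i=o(i),\qquad P(z_1+\cdots+z_i-id)=o(i). \tag{15}$$

Take $P=(A^\bullet)^\top$, with $d_\ell=D_\ell(\theta')-D_\ell(\theta)$ for $\ell\in\mathcal S$ and $d_\ell=0$ for $\ell\in\mathcal R$. The first relation holds almost surely, on $\mathcal S$ by the strong law and on $\mathcal R$ by assumption. By (13), the second involves only the entries in $\mathcal S$, so it follows from the strong law. The rest of the proof of Theorem 1 is unchanged. $\square$

## 4. ILLUSTRATIVE EXAMPLE

We use a three-agent version of the Gaussian example in [8, Sec. IV-A]. Agents 1 and 2 send, agent 3 receives, and

$$A=\begin{bmatrix}1&0&1/4\\0&1&1/4\\0&0&1/2\end{bmatrix},\qquad A^\bullet=\begin{bmatrix}1&0&1/2\\0&1&1/2\\0&0&0\end{bmatrix}. \tag{16}$$

In the norm induced by the $\ell_1$ norm, $\|(A-A^\bullet)^\top\|=1/2$, so (8) holds with $r=1$. Let $\Theta=\{-1,0,1\}$, and let $L_k(\cdot|\theta)$ be Gaussian with mean $\theta$ and unit variance. The data of agents 1 and 2 follow hypotheses $-1$ and $1$, respectively. Then

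$$\mathscr D_3(\theta)=\frac{(\theta+1)^2+(\theta-1)^2}{4}=\frac{\theta^2+1}{2}. \tag{17}$$

Under the assumptions of Theorem 1, agent 3 therefore settles on $\theta=0$, which neither sender supports. Its other two beliefs decay as $e^{-i/2+o(i)}$.

Now feed agent 3 the deterministic data $\xi_{3,i}=\sqrt i$, which favor $\theta=1$ ever more strongly. For $(\theta,\theta')=(1,0)$ we have $z_{3,i}=\sqrt i-1/2$. The time averages of $|z_{3,i}|$ diverge, so the bound on absolute values used in the splitting argument for (1) is unavailable. By Corollary 1, agent 3 still collapses onto $0$, at the same rate.

Finally, take $\xi_{3,i}=i$. For the same pair of hypotheses, $\boldsymbol x_{1,i}/i\to-3/2$ and $\boldsymbol x_{2,i}/i\to1/2$ almost surely, so

$$\boldsymbol x_{3,i}=\tfrac14(\boldsymbol x_{1,i}+\boldsymbol x_{2,i})+\tfrac12(\boldsymbol x_{3,i-1}+z_{3,i})=\tfrac12\boldsymbol x_{3,i-1}+\tfrac i4+o(i). \tag{18}$$

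Thus $\boldsymbol x_{3,i}-i/2$ satisfies (8) with $r=1$. It follows that $\boldsymbol x_{3,i}/i\to1/2$, and so $\boldsymbol\mu_{3,i}(0)\to0$. The receiving agent escapes control, which shows that $o(i)$ cannot be replaced by $O(i)$ in Corollary 1.
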